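# Basis Selection for Nearly Separable Matrices without Conditioning Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix is separable if a few of its columns, the basis, generate all the others by convex combination. Existing guarantees for finding a basis in noisy or incomplete data either need a well separated basis or return extra columns. We remove both requirements. Define the error of a set of columns as the largest distance from a column of the matrix to their convex hull. For every fully observed matrix, a randomised polynomial-time algorithm selects $r$ columns whose $\ell_1$, $\ell_2$ or $\ell_\infty$ error is within a factor $O(\sqrt r\log^2(2r))$ of that of the best $r$ columns. Given a target error, the algorithm also works for any norm presented by an evaluation oracle. In that model the exponent $1/2$ is optimal: polynomially many queries cannot beat a factor of order $\sqrt{r/\log r}$. For the three norms above, a factor $2^{(\log r)^\beta}$ is NP-hard for every fixed $\beta<1$. Finally, for matrices with entries in $[0,1]$, the Euclidean guarantee extends to selection and completion from uniformly sampled entries, with an additive error determined by the sampling rate.

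## Introduction

Separability says that a data set is explained by a few of its own members. It makes nonnegative matrix factorisation tractable (Arora et al. 2012), and Yu, Bian, and Tao (2016) proposed it as a model for matrix completion. Their method first selects $r$ basis columns and then fits the remaining variables. The first step is the combinatorial one. They justify it for exactly separable matrices with i.i.d. mixing weights, in which every basis column attains the row maximum often enough. Real data are at best close to separable. The question behind their model is therefore whether one can find $r$ good columns knowing only that $r$ good columns exist.

To our knowledge, this question is open even when no entry is missing. Robust separable factorisation algorithms recover a planted basis when the noise is small compared with its smallest singular value, or with the distance from each basis column to the hull of the others (Arora et al. 2012; Bittorf et al. 2012; Gillis and Vavasis 2014; Gillis and Luce 2014). Their bounds deteriorate with these quantities and do not apply below that threshold.

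A second line of work drops such assumptions and pays with extra columns. Suppose that Euclidean data of diameter one admit $r$ columns with error $\varepsilon$. Blum, Har-Peled, and Raichel (2016) find $O(r/\varepsilon^{2/3})$ columns with error $O(\varepsilon^{1/3})$. Their hitting-set algorithm keeps the error, but multiplies the number of columns by a factor that grows with the dimension. Van Buskirk, Raichel, and Ruozzi (2017) treat conic hulls, and Bhaskara and Tai (2019) give guarantees of a similar kind for dictionaries. None of these results bounds the error of $r$ columns by a function of $r$ times the optimum.

We prove such a bound, and determine its best exponent for general norms.

- In any norm, given a positive upper bound $\varepsilon$ on the optimal error, we find $r$ columns with error $O(\sqrt r\log^2(2r))\,\varepsilon$. Nothing is assumed about the matrix, and $r$ may exceed its rank. For Euclidean data of diameter one we also achieve $O(\varepsilon^{1/3}\log(2r))$, with no extra columns (Theorem 1).
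- For entries in $[0,1]$ and the normalised Euclidean norm, both bounds survive uniform sampling, up to an additive term (Theorem 2).
- For norms given by an oracle, the exponent $1/2$ cannot be improved. This needs no complexity assumption (Theorem 3).
- For the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, every constant or polylogarithmic factor is NP-hard, as is $2^{(\log r)^\beta}$ for $\beta<1$ (Theorem 4).

The algorithm rounds a strengthened form of the linear program of Bittorf et al. (2012). It first takes forced columns and then covers a fractional solution greedily, an outline borrowed from the asymmetric $k$-centre problem (Panigrahy and Vishwanathan 1998; Archer 2001). The new difficulty is that a column may be a mixture of many basis columns and close to none of them. We handle this with a random walk on the fractional solution and a sampling step.

The next two sections give the model and the algorithm. The lower bounds follow.

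**Notations:** The columns of $\mathbf X\in\mathbb R^{m\times n}$ are $\mathbf x_1,\dots,\mathbf x_n$. For $A\subseteq[n]$, $\bar A$ is its complement, $\mathbf X_A$ is the corresponding submatrix, and $K_A$ is the convex hull of its columns. The distance to the empty set is infinite. For a vector $w$ we put $w(A)=\sum_{i\in A}w(i)$. Standard basis vectors are written $\mathbf e_j$, and $C$ denotes absolute constants. Inputs are rational.

## Matrix Completion Model

Fix a norm $\|\cdot\|$ on $\mathbb R^m$.

**Definition 1 (Basis Error).** *For $T\subseteq[n]$, let*
$$\operatorname{err}(T)=\max_{j\in[n]}\operatorname{dist}(\mathbf x_j,K_T),\qquad \mathrm{OPT}_r=\min_{|S|\le r}\operatorname{err}(S).$$
*A probability vector $p$ on $[n]$ is an $e$-representation of $j$ if $\|\mathbf x_j-\mathbf Xp\|\le e$.*

Exact separability means $\mathrm{OPT}_r=0$. If each column of a separable matrix is moved by at most $\nu$, then $\mathrm{OPT}_r\le2\nu$. A set of fewer than $r$ columns can be padded without increasing its error. Translating all columns by the same vector changes no error, so our lower bounds hold for nonnegative matrices.

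For missing entries we use the sampling model of Yu, Bian, and Tao.

**Condition 1 (Uniform Sampling).** *Each entry is observed independently with a known probability $\rho$.*

**Remarks.** Their program minimises $\|\mathbf X-\mathbf X_T\mathbf F\|_F$ over $|T|=r$ and column-stochastic $\mathbf F$. We measure the worst column, as is usual in near-separable factorisation. The distinction matters: Proposition 5 shows that the Frobenius objective is NP-hard to approximate within nearly $\sqrt n$. Also, without conditioning the optimal basis need not be identifiable, so our aim is a basis of small error.

## Optimisation

We access the norm through an evaluation oracle, together with a known bound $\|\cdot\|\le B\|\cdot\|_1$. Every subproblem in the selection step minimises a convex Lipschitz function over an explicit rational polytope. The ellipsoid method returns a feasible point whose value is within $\varepsilon$ of the minimum, in time polynomial in the bit length of the data, $B$ and $\varepsilon$ (Grötschel, Lovász, and Schrijver 1988, Section 4.3). We write $\tilde d$ for a distance computed in this way, so that
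$$\operatorname{dist}\le\tilde d\le\operatorname{dist}+\varepsilon .$$

### Randomised Rounding for Convex Basis Selection

In this subsection $\mathbf X$ is fully observed, and we are given $\varepsilon>0$ with $\varepsilon\ge\mathrm{OPT}_r$. For the analysis, fix an optimal set $S$ and $\varepsilon$-representations $f_j$ of all $j$ that are supported on $S$.

The algorithm has an integer parameter $b\ge224\ln(8r)$. Put
$$\tau=1+\lceil8\ln(3r)\rceil,\qquad \gamma=\frac1{3\tau b},\qquad \delta=11\varepsilon .$$

Each linear functional $\varphi$ of dual norm at most one defines a *depth function*
$$g(j)=\max_{l\in[n]}\varphi(\mathbf x_l)-\varphi(\mathbf x_j).$$
It is nonnegative and vanishes at some column.

**Proposition 1 (Projection Property).** *If $p$ is an $e$-representation of $j$, then $|g(j)-\sum_ip(i)g(i)|\le e$ for every depth function $g$. Moreover,*
$$\operatorname{err}(T)=\max_g\min_{i\in T}g(i).$$

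*Proof.* The first expression equals $|\varphi(\mathbf x_j-\mathbf Xp)|$. For the second claim, duality gives
$$\operatorname{dist}(\mathbf x_j,K_T)=\max_\varphi\big[\varphi(\mathbf x_j)-\max_{i\in T}\varphi(\mathbf x_i)\big].$$
Now maximise over $j$. ∎

Thus $T$ must contain a column of small depth in every direction. For each $i$, we compute the columns to which $i$ can contribute a share $\gamma$:
$$\Gamma(i)=\big\{j:\ \tilde d\big(\mathbf x_j,\ \gamma\mathbf x_i+(1-\gamma)K_{[n]}\big)\le\delta\big\}.$$
Then $i\in\Gamma(i)$, and
$$j\in\Gamma(i)\ \Longrightarrow\ g(i)\le (g(j)+\delta)/\gamma\ \text{ for every depth function } g,\tag{1}$$
$$j\notin\Gamma(i)\ \Longrightarrow\ p(i)<\gamma\ \text{ for every $10\varepsilon$-representation $p$ of } j.\tag{2}$$

**Step 1 (forced columns).** Start with $T=\emptyset$ and $U=[n]$. While some $i\in U$ satisfies
$$\tilde d\big(\mathbf x_i,\ K_{[n]\setminus(\Gamma(i)\cap U)}\big)>2\varepsilon,\tag{3}$$
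add $i$ to $T$ and remove $\Gamma(i)$ from $U$. At the end, let $k=r-|T|$.

The next proposition says that a quarter of the remaining budget is now spare. This slack will pay for the rounding.

**Proposition 2 (Spare Budget).** *After Step 1 we have $k\ge0$, and there is $S''\subseteq U$ with $|S''|\le3k/4$ and $\operatorname{err}(\bar U\cup S'')\le10\varepsilon$.*

*Proof.* When (3) holds, the true distance exceeds $\varepsilon$, so $\Gamma(i)\cap U$ meets $S$. The removed sets are disjoint. Hence $S'=S\cap U$ has at most $k$ elements at the end. If $S'$ is empty, take $S''=\emptyset$.

Otherwise, consider $s\in S'$. Since (3) fails, $s$ has a $2\varepsilon$-representation supported on $\bar U\cup(U\setminus\Gamma(s))$. In it, replace each $j\in U\setminus\Gamma(s)$ by $f_j$. By (2), $f_j(s)<\gamma$ for these $j$. We obtain a $3\varepsilon$-representation $h_s$ of $s$, supported on $\bar U\cup S'$, with $h_s(s)\le\gamma\le1/3$.

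We next use the majority colouring argument of Kreutzer et al. (2017). Order $S'$. Passing forwards, give each $s$ one of two colours, so that the earlier elements of its colour carry at most half of the $h_s$-mass of all earlier elements. Passing backwards, construct a second colouring in the same way for later elements. The pairs of colours define four classes. The largest class $R$ has $|R|\ge|S'|/4$, and for $s\in R$,
$$h_s(R)\le h_s(s)+\tfrac12(1-h_s(s))\le\tfrac23 .$$

Let $S''=S'\setminus R$. The set $\bar U\cup S''$ is nonempty, because $h_s(R)<1$. Let $e$ be the largest distance from a column in $R$ to $K_{\bar U\cup S''}$. Distance to a convex set is a convex function, so $e\le3\varepsilon+\frac23e$. Thus $e\le9\varepsilon$. Every column in $S$ is now within $9\varepsilon$ of this hull, and hence every column of $\mathbf X$ is within $10\varepsilon$. ∎

**Step 2 (relaxation).** Over $w\in\mathbb R_+^U$ and probability vectors $p_1,\dots,p_n$ on $[n]$, solve
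$$\begin{aligned}\min\quad&\max_j\|\mathbf x_j-\mathbf Xp_j\|\\
\text{s.t.}\quad&w(U)\le3k/4,\\
&p_j(i)\le w(i)&&(i\in U,\ j\in\Gamma(i)),\\
&p_j(i)\le\gamma\,w(i)&&(i\in U,\ j\notin\Gamma(i)).\end{aligned}\tag{4}$$
Take $w$ to be the indicator of $S''$. Proposition 2 and (2) then give a feasible point of value at most $10\varepsilon$. So each computed $p_j$ is a $\delta$-representation of $j$. From now on, $w$ and $p_j$ denote the computed solution.

**Step 3 (greedy covering).** Set $V=U$. While some $i\in U$ has $w(\Gamma(i)\cap V)\ge7/8$, add $i$ to $T$ and remove $\Gamma(i)$ from $V$.

**Step 4 (sampling).** Make $\lfloor k/7\rfloor$ independent draws. Each draw returns $i\in U$ with probability $w(i)/k$, and returns nothing otherwise. Add the results to $T$.

Step 3 adds at most $\frac87\cdot\frac34k=\frac67k$ columns. Therefore $|T|\le r$ at the end. Each $j\notin V$ lies in $\Gamma(i)$ for a selected $i$, so (1) gives
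$$\min_Tg\le(g(j)+\delta)/\gamma\qquad(j\notin V).\tag{5}$$
It remains to deal with the columns in $V$.

**Proposition 3 (Escape or Spread).** *For each $j\in V$ there is a probability vector $\mu_j$, determined before Step 4, such that*
$$\mathbb E_{\mu_j}g\le3(g(j)+\tau\delta)\quad\text{for every depth function } g,$$
*and one of the following holds:*

*(a) $\mu_j$ is supported outside $V$;*

*(b) $\mu_j$ is supported on $V$, and $\mu_j(i)\le w(i)/b$ for all $i\in V$.*

*Proof.* Run the Markov chain with $J_0=j$ and $J_{t+1}\sim p_{J_t}$. Call a step $j'\to i$ *light* if $i\in V$ and $j'\notin\Gamma(i)$. Stop at the first time $\sigma$ at which the chain has left $V$, has made a light step, or has made $\tau$ steps. By Proposition 1, $g(J_t)-t\delta$ is a supermartingale. Hence
$$\mathbb E\,g(J_\sigma)\le g(j)+\tau\delta.\tag{6}$$

The steps that stay in $V$ and are not light form the matrix
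$$Q(j',i)=p_{j'}(i)\,1\{j'\in\Gamma(i)\},\qquad j',i\in V.$$
Each row of $Q$ is entrywise at most $w$. By the stopping rule of Step 3,
$$\sum_{j'\in V}w(j')Q(j',i)\le w(i)\,w(\Gamma(i)\cap V)\le\tfrac78w(i).$$
The probability of making $\tau$ such steps is therefore at most
$$\sum_{j'\in V}w(j')\,(Q^{\tau-1}\mathbf 1)(j')\le(7/8)^{\tau-1}r\le\tfrac13 .$$

Consequently, either leaving $V$ or making a light step ends the walk with probability at least $1/3$. Let $\mu_j$ be the law of $J_\sigma$ conditioned on such an event. Since $g\ge0$, (6) gives the bound on $\mathbb E_{\mu_j}g$. The first event gives (a). For the second, (4) shows that each step is a light step into $i$ with probability at most $\gamma w(i)$. Thus $\mu_j(i)\le3\tau\gamma w(i)=w(i)/b$, which is (b). ∎

In case (b), Step 4 effectively takes about $b$ samples from $\mu_j$. These may be far too few to estimate its mean in the given norm. Nonnegativity of the depth functions still gives a one-sided bound.

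**Proposition 4 (One-Sided Sampling).** *Let $\mu$ be a fixed probability vector on $U$ with $\mu\le w/b$. With probability at least $1-1/(4r)$, all depth functions satisfy*
$$\min_Tg\le C\,\frac{r\tau}{b}\,(\mathbb E_\mu g+\varepsilon).\tag{7}$$
*If the norm is Euclidean and the columns have diameter at most $D$, the same statement holds with*
$$\min_Tg\le\mathbb E_\mu g+CD\sqrt{\tau/b}.\tag{8}$$

*Proof.* Summing $\mu\le w/b$ gives $b\le k\le r$. In particular $\lfloor k/7\rfloor\ge k/14$. For the analysis, mark a draw that returns $i$ with probability $b\mu(i)/w(i)$. Each draw is then marked independently with probability $b/k$, and a marked draw has law $\mu$. The expected number of marks lies between $b/14$ and $b/7$.

Let $\bar f=\mathbb E_{i\sim\mu}f_i$. Call $i$ *regular* if $f_i(s)\le2r\bar f(s)$ for all $s\in S$. By Markov's inequality and a union bound, the regular indices have $\mu$-mass at least $1/2$. Let $I$ be the multiset of marked regular draws. Then $\mathbb E|I|\ge b/28$, and Chernoff's bound gives
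$$\Pr(|I|<b/56)\le e^{-b/224}\le1/(8r).\tag{9}$$

For $s$ with $\bar f(s)>0$, put $Y_s=\sum_{i\in I}f_i(s)/(2r\bar f(s))$. This is a sum of independent $[0,1]$-valued variables, one per draw, with total mean at most $b/(14r)\le1/2$. Hence
$$\Pr(Y_s\ge t)\le e^{-t}\,\mathbb Ee^{Y_s}\le e^{1-t}.$$
Take $t=1+\ln(8r^2)$. Except with probability $1/(8r)$, all $Y_s$ are at most $t$. Coordinates with $\bar f(s)=0$ vanish on $I$ almost surely. Together with (9), this shows that with probability at least $1-1/(4r)$,
$$\frac1{|I|}\sum_{i\in I}f_i\le\frac{112\,rt}{b}\,\bar f\quad\text{entrywise}.$$
This event does not involve $g$. On it, nonnegativity of $g$ and Proposition 1 give
$$\min_Tg\le\frac1{|I|}\sum_{i\in I}g(i)\le\varepsilon+\frac{112\,rt}{b}\sum_{s\in S}\bar f(s)g(s)\le\varepsilon+\frac{112\,rt}{b}(\mathbb E_\mu g+\varepsilon).$$
Since $b\le r$ and $t=O(\tau)$, this proves (7).

For (8), condition on the number $h$ of marked draws. By (9), $h\ge b/56$ except with probability $1/(8r)$. The average of the marked columns has expected distance at most $D/\sqrt h$ from $\mathbf X\mu$. By the bounded differences inequality, this distance exceeds its mean by $D\sqrt{\ln(8r)/(2h)}$ with probability at most $1/(8r)$. Applying $\varphi$ gives (8). ∎

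We can now prove the main theorem.

**Theorem 1 (Basis Selection without Conditioning).** *Let $\mathbf X$ be any matrix, let the norm be given as above, and let $\varepsilon>0$ satisfy $\varepsilon\ge\mathrm{OPT}_r$. A randomised polynomial-time algorithm returns $T$ with $|T|\le r$ such that, with probability at least $1/2$,*
$$\operatorname{err}(T)\le C\sqrt r\,\log^2(2r)\,\varepsilon.\tag{10}$$
*For a Euclidean norm and columns of diameter at most $D$, it can instead guarantee*
$$\operatorname{err}(T)\le C\log(2r)\,D^{2/3}\varepsilon^{1/3}.\tag{11}$$
*For the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, $\varepsilon$ need not be supplied, and (10) holds with $\mathrm{OPT}_r$ in its place.*

*Proof.* Call $j\in V$ *bad* if it is in case (b) of Proposition 3 and (7) fails for $\mu_j$. The bad columns have expected $w$-mass at most $r/(4r)=1/4$. With probability at least $1/2$ their mass is at most $1/2$. Assume this event.

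Let $g$ be any depth function, and choose $j_0$ with $g(j_0)=0$. By (4), $p_{j_0}$ puts mass at most $1/2$ on bad columns. Also $\mathbb E_{p_{j_0}}g\le\delta$. Hence some column $j$ that is not bad has $g(j)\le2\delta$. There are three cases.

- If $j\notin V$, then (5) gives $\min_Tg\le3\delta/\gamma$.
- If $j$ is in case (a), some $j'\notin V$ has $g(j')\le3(\tau+2)\delta$. Then (5) gives $\min_Tg\le Cb\tau^2\varepsilon$.
- If $j$ is in case (b), then (7) gives $\min_Tg\le C(r/b)\tau^2\varepsilon$.

By Proposition 1,
$$\operatorname{err}(T)\le C\,(b+r/b)\,\tau^2\varepsilon .$$
The choice $b=\lceil500\sqrt r\rceil$ is admissible and proves (10).

Using (8) to define the bad columns gives
$$\operatorname{err}(T)\le C\big(b\tau^2\varepsilon+D\sqrt{\tau/b}\big).$$
If $(D/\varepsilon)^{1/3}\ge\tau$, there is an admissible $b$ of order $(D/\varepsilon)^{2/3}/\tau$, and it yields (11). Otherwise $D\le\tau D^{2/3}\varepsilon^{1/3}$, and any single column satisfies (11).

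For the last claim, each $\ell_\infty$ error is the value of a rational linear program. So in all three norms, every nonzero finite error lies in $[2^{-P},2^P]$, with $P$ polynomial in the input length. Run the algorithm for all powers of two from below $2^{-P}/(C\sqrt r\log^2(2r))$ up to $2^P$. Discard runs that are infeasible or exceed the budget, and keep the best output, comparing errors to within a factor two. If $\mathrm{OPT}_r>0$, one trial has $\mathrm{OPT}_r\le\varepsilon\le2\,\mathrm{OPT}_r$. If $\mathrm{OPT}_r=0$, success in the smallest trial forces error zero. ∎

Repetition makes the failure probability exponentially small. Algorithm 1 collects the steps.

**Algorithm 1** Basis Selection by Rounding

```
Input: X, r, ε, b          Output: T
compute Γ(i) for all i;  T ← ∅;  U ← [n]
while some i ∈ U satisfies (3) do
    T ← T ∪ {i};  U ← U \ Γ(i)
k ← r − |T|;  solve (4) for w;  V ← U
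while some i ∈ U has w(Γ(i) ∩ V) ≥ 7/8 do
    T ← T ∪ {i};  V ← V \ Γ(i)
repeat ⌊k/7⌋ times
    draw i with probability w(i)/k (or nothing) and add it to T
```

### Selection and Completion with Missing Entries

Algorithm 1 uses only the norms of linear combinations of columns. These can be estimated before any entry is filled in. We use the Gram matrix for this purpose, as in one-sided matrix completion (Cao, Liang, and Valiant 2023; Zhang et al. 2026). In this subsection $\|\mathbf v\|=\|\mathbf v\|_2/\sqrt m$.

**Theorem 2 (Completion without Conditioning).** *Let $\mathbf X\in[0,1]^{m\times n}$ and $\eta\in(0,1)$. Suppose Condition 1 holds with*
$$\rho\ge C\max\Big\{\frac1{\eta^2}\sqrt{\frac{\log(2n)}m},\ \frac r{\eta^4n}\Big\}.\tag{12}$$
*A randomised polynomial-time algorithm returns $T$ with $|T|\le r$, a column-stochastic $\mathbf F$, and $\mathbf Z\in[0,1]^{m\times|T|}$ with the following property. With probability at least $0.9$, both*
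$$\max_j\|\mathbf x_j-\mathbf X_T\mathbf F_j\|\qquad\text{and}\qquad\frac{\|\mathbf X-\mathbf Z\mathbf F\|_F}{\sqrt{mn}}$$
*are at most*
$$C\min\big\{\sqrt r\log^2(2r)\,(\mathrm{OPT}_r+\eta),\ \ \log(2r)\,(\mathrm{OPT}_r+\eta)^{1/3}\big\}.$$
*The bound on the first quantity needs only the first term of (12).*

*Proof.* Put $\rho'=\rho/2$. Assign each observed entry to two masks with probability $\rho/4$, to either one alone with probability $(2-\rho)/4$ each, and otherwise to neither. The resulting masks $\Omega_1,\Omega_2$ are independent and have rate $\rho'$.

*Selecting $T$ and $\mathbf F$.* Let $\mathbf G=\mathbf X^T\mathbf X/m$. Estimate $G_{jl}$ by summing the products $X_{ij}X_{il}$ observed in $\Omega_1$. Divide the sum by $m\rho'^2$ if $j\ne l$, and by $m\rho'$ if $j=l$. By Bernstein's inequality, each estimate errs by more than $\eta^2$ with probability at most $2\exp(-m\rho'^2\eta^4/3)$. So all are accurate to $\eta^2$ with probability at least $0.99$.

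Find $\mathbf G'\succeq(\eta^2/4)\mathbf I$ that is entrywise within $2\eta^2$ of the estimates. The feasible set contains a ball of radius $\eta^2/4$ around $\mathbf G+(\eta^2/2)\mathbf I$, so this takes polynomial time. For $\|\mathbf c\|_1\le2$ we have $|\mathbf c^T(\mathbf G'-\mathbf G)\mathbf c|\le12\eta^2$, and therefore
$$\Big|\sqrt{\mathbf c^T\mathbf G'\mathbf c}-\|\mathbf X\mathbf c\|\Big|\le4\eta.\tag{13}$$

Apply Theorem 1 to the points $\mathbf e_1,\dots,\mathbf e_n$ with the Euclidean norm defined by $\mathbf G'$. By (13), their optimum is at most $\mathrm{OPT}_r+4\eta$ and their diameter is at most $5$. Try $\varepsilon=\eta,2\eta,4\eta,\dots$ up to $10$, and run each of the two versions seven times. Compute representations to accuracy $\eta$, and keep the best $(T,\mathbf F)$ with $|T|\le r$. This fails with probability below $0.02$. Another use of (13) gives the first bound.

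*Fitting $\mathbf Z$.* Condition on $(T,\mathbf F)$ and fix a row $i$. Let $L_j(\mathbf z)=(X_{ij}-\mathbf z^T\mathbf F_j)^2$, and let $\xi_j$ indicate that $(i,j)\in\Omega_2$. Choose row $i$ of $\mathbf Z$ to minimise $\sum_j\xi_jL_j(\mathbf z)$ over $[0,1]^{|T|}$.

Each $L_j$ is a $2$-Lipschitz function of $\mathbf z^T\mathbf F_j\in[0,1]$, and $L_j(\mathbf 0)\le1$. With independent random signs $\sigma_j$, symmetrisation and contraction give
$$\mathbb E\sup_{\mathbf z}\Big|\sum_j(\xi_j-\rho')L_j(\mathbf z)\Big|\le C\sqrt{\rho'n}+C\,\mathbb E\Big\|\sum_j\sigma_j\xi_j\mathbf F_j\Big\|_1\le C\sqrt{r\rho'n}.$$
The last step uses $\|\cdot\|_1\le\sqrt r\|\cdot\|_2$ and $\|\mathbf F_j\|_2\le1$.

The mean loss of the fitted row exceeds that of row $i$ of $\mathbf X_T$ by at most $2/(\rho'n)$ times this supremum. Average over the rows, and apply Markov's inequality and (12). With probability at least $0.99$,
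$$\frac{\|\mathbf X-\mathbf Z\mathbf F\|_F^2}{mn}\le\frac{\|\mathbf X-\mathbf X_T\mathbf F\|_F^2}{mn}+\eta^2 .$$
The second bound follows from the first. ∎

**Remarks.** A rate of order $m^{-1/2}$ is necessary for the worst-column guarantee. Let $\mathbf u,\mathbf v$ be independent and uniform in $\{0,1\}^m$. Take the columns $\mathbf u,\mathbf u,\mathbf v$ in random order, followed by zero columns, so that $\mathrm{OPT}_3=0$. Suppose $m\rho^2\le0.1$. With probability at least $0.7$, no row is observed in two of the first three columns, and the data then carry no information about their order. So with probability at least $0.7/3$, a selection of three columns misses $\mathbf v$ or misses all the zero columns. Either omission gives error at least $0.4$, except with probability exponentially small in $m$.

## Worst-Case Evaluations

### General Norms

We first show that the exponent in (10) is optimal. The proof hides a random set inside an oracle, a device familiar from submodular optimisation (Svitkina and Fleischer 2011).

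**Theorem 3 (Optimality of the Square Root).** *Let $L\ge2$ and $t\ge1$ be integers, and let $r=4tL(L+1)$. There are a matrix with at most $2r$ rows and columns, and a random norm between $\frac12\|\cdot\|_1$ and $L\|\cdot\|_1$, such that $\mathrm{OPT}_r\le3$ always. Any randomised algorithm that evaluates the norm at most $q$ times returns a set with $|T|\le r$ and $\operatorname{err}(T)<L$ with probability at most $2(q+1)e^{-t}$.*

If $q$ is polynomial in $r$, take $t$ to be a large multiple of $\log L$. The approximation factor is then $\Omega(\sqrt{r/\log r})$, whatever the running time.

*Proof.* Put $k=4tL$ and $N=Lk$, so that $r=N+k$. Let $\mathbf u=\mathbf 1/N\in\mathbb R^N$. The columns lie in $\mathbb R^N\times\mathbb R^N$ and are
$$\mathbf a_j=(\mathbf e_j,\mathbf 0),\qquad\mathbf c_j=\big(L\mathbf e_j-(L-1)\mathbf u,\ L\mathbf e_j\big),\qquad j\in[N].$$
Draw $s_1,\dots,s_k$ independently and uniformly from $[N]$, and set $\mathbf v=\frac1k\sum_l\mathbf e_{s_l}-\mathbf u$. Define
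$$\mathcal D=\{\phi:\|\phi\|_\infty\le L,\ \|\phi\|_1\le N\},\qquad\mathcal D_{\mathbf v}=\{\phi\in\mathcal D:|\phi^T\mathbf v|\le1\}.$$
The random norm is
$$\|(\mathbf y,\mathbf z)\|=\max_{\phi\in\mathcal D_{\mathbf v}}\phi^T\mathbf y+2\|\mathbf z\|_1 .$$
It satisfies the stated comparison with $\ell_1$, since $[-\frac12,\frac12]^N\subseteq\mathcal D_{\mathbf v}\subseteq[-L,L]^N$.

*A good basis exists.* Select all $\mathbf c_j$ and all $\mathbf a_{s_l}$. Then
$$\mathbf a_j-\Big[\Big(1-\frac1L\Big)\frac1k\sum_l\mathbf a_{s_l}+\frac1L\mathbf c_j\Big]=-\Big(\Big(1-\frac1L\Big)\mathbf v,\ \mathbf e_j\Big),$$
which has norm at most $3$.

*It cannot be found.* For a fixed $\phi\in\mathcal D$, the number $\phi^T\mathbf v$ is an average of $k$ independent centred variables, bounded by $2L$ and of variance at most $L$. Bernstein's inequality gives
$$\Pr(\phi\notin\mathcal D_{\mathbf v})\le2e^{-3k/(10L)}\le2e^{-t}.\tag{14}$$

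Fix the coins of the algorithm, and run it for at most $q$ queries on the reference norm that uses $\mathcal D$ in place of $\mathcal D_{\mathbf v}$. Choose a maximiser in $\mathcal D$ for each query. These maximisers and the output $T$ do not depend on $\mathbf v$. If all the maximisers lie in $\mathcal D_{\mathbf v}$, the run on the true norm is identical.

Suppose $|T|\le r$. If $T$ omits some $\mathbf c_j$, the coordinate $z_j$ shows that its error is at least $2L$. Otherwise $A=\{j:\mathbf a_j\text{ is selected}\}$ has at most $k<N$ elements, so $\phi_0=-L\mathbf 1_A$ lies in $\mathcal D$. If also $\phi_0\in\mathcal D_{\mathbf v}$, then
$$(\mathbf y,\mathbf z)\mapsto\phi_0^T\mathbf y-2\sum_jz_j$$
has dual norm at most one. It equals $0$ at each unselected $\mathbf a_j$ and $-L$ at each selected one. At each $\mathbf c_j$ it is at most $(L-1)-2L$. Hence $\operatorname{err}(T)\ge L$. Applying (14) to the at most $q+1$ fixed vectors completes the proof. ∎

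### Standard Norms

For explicit norms we use the following consequence of the low-error PCP theorem of Dinur et al. (2011). Consider a system of $M$ constraints, each on at most $q$ variables. Each constraint is given by the nonempty list of its satisfying local assignments, called *views*, and $N$ is the total number of views. For every $\beta\in(0,1)$ there is a constant $q$ for which it is NP-hard to distinguish satisfiable systems from those in which every assignment satisfies at most a fraction $2^{-(\log N)^\beta}$ of the constraints.

We encode consistency of views by linear equations, in the manner of Arora et al. (1997).

**Theorem 4 (Hardness).** *For the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms and every fixed $\beta\in(0,1)$, approximating $\mathrm{OPT}_r$ within a factor $2^{(\log r)^\beta}$ is NP-hard.*

*Proof.* For a weighting $\mu$ of the views, consider two families of homogeneous equations:

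- any two constraints have the same total weight;
- any two constraints sharing a variable give the same total weight to each value of that variable.

Write them as $\mathbf H\mu=\mathbf 0$, with entries in $\{0,\pm1\}$.

Let the index set $I$ consist of the views and of $M+1$ further indices, called *targets*. Put $\mathbf y_\nu=(\mathbf H_\nu,\mathbf 0)$ for a view $\nu$, and $\mathbf y_l=(\mathbf 0,\mathbf e_l)$ for a target $l$. Fix an integer $A\ge1$, and set $L=4A$ and $\Lambda=20MA$. The columns are
$$\mathbf a_\nu=(\Lambda\mathbf y_\nu,\,0,\,\mathbf 0),\qquad\mathbf c_\nu=L\,(\Lambda\mathbf y_\nu,\,1,\,\mathbf e_\nu),\qquad\nu\in I.$$
Let $r=|I|+M\le4N$.

If the system is satisfiable, select all $\mathbf c_\nu$, and the $M$ columns $\mathbf a_\nu$ of the views of a satisfying assignment. The latter average to zero. So the hull contains each $\mathbf c_\nu/L$, which is within $2$ of $\mathbf a_\nu$. Thus $\mathrm{OPT}_r\le2$.

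Conversely, suppose some $r$ columns have $\ell_\infty$ error at most $A$. The last block of coordinates forces every $\mathbf c_\nu$ to be selected. So at most $M$ of the $\mathbf a_\nu$ are selected, and some target column $\mathbf a_l$ is not. Take an $A$-representation of it, with weight $\alpha_\nu$ on each selected $\mathbf a_\nu$ and weight $\lambda_\nu/L$ on $\mathbf c_\nu$.

The middle coordinate gives $\sum\lambda_\nu\le A$, and hence $\sum\alpha_\nu\ge3/4$. The coordinates of the other targets show that their total $\alpha$-weight is at most $MA/\Lambda<1/4$. Let $\mu$ be the restriction of $\alpha+\lambda$ to the views. It has total weight at most $A+1$. It puts weight at least $1/2$ on the at most $M$ selected views, and
$$\|\mathbf H\mu\|_\infty\le A/\Lambda=1/(20M).$$

Comparing with the lightest constraint, every constraint has weight at most $(A+2)/M$. Call a view *heavy* if its weight is at least $1/(4M)$. The heavy views carry weight at least $1/4$. So at least a fraction $1/(4(A+2))$ of the constraints have a heavy view.

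For each variable, fix a constraint containing it, and list the values that have weight at least $1/(5M)$ there. The list has at most $5(A+2)$ values. It includes the value given to that variable by any heavy view, since $\frac14-\frac1{20}=\frac15$. Choose a value independently and uniformly from each nonempty list. The expected fraction of satisfied constraints is at least $(5(A+2))^{-(q+1)}$.

For a suitable $A=2^{\Omega((\log N)^\beta)}$ this contradicts soundness. Since $\beta<1$ was arbitrary and $r\le4N$, the theorem follows. ∎

Finally, we return to the Frobenius objective of Yu, Bian, and Tao.

**Proposition 5 (Frobenius Objective).** *For fully observed matrices, the minimum of $\|\mathbf X-\mathbf X_T\mathbf F\|_F$ over $|T|\le r$ and column-stochastic $\mathbf F$ can be approximated within $O(\sqrt{rn}\log^2(2r))$ in randomised polynomial time. For every fixed $\zeta\in(0,1/2)$, a factor $n^{1/2-\zeta}$ is NP-hard, even when $r\le n^\zeta$.*

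*Proof.* For each $T$, the best Frobenius error lies between the $\ell_2$ basis error and $\sqrt n$ times that error. So Theorem 1 gives the first claim.

For the second, take an instance of Exact Cover by 3-Sets (Garey and Johnson 1979), with $3k$ elements and triples $S_1,\dots,S_N$. Use the columns
$$\mathbf a_j=(k\mathbf 1_{S_j}-\mathbf 1,\ \mathbf 0),\qquad\mathbf t_l=(\mathbf 0,\mathbf e_l),\qquad\mathbf c_l=(\mathbf 0,2\mathbf e_l),$$
for $j\in[N]$ and $l\in[k+1]$. Repeat each $\mathbf t_l$ and $\mathbf c_l$ a total of $R$ times, and set $r=2k+1$.

The columns of an exact cover average to zero. Together with the $\mathbf c_l$, they represent every repeated column exactly. The Frobenius error is then polynomial in $N+k$, independently of $R$.

Suppose there is no exact cover, and yet all repeated columns are within $\xi=1/(10(k+1))$ of the selected hull. Then each $\mathbf c_l$ is selected, so some $\mathbf t_l$ is not. A representation of this $\mathbf t_l$ puts weight at most $(1+\xi)/2$ on copies of $\mathbf c_l$, and at most $k\xi$ on the other repeated columns. It therefore puts weight at least $0.4$ on the $\mathbf a_j$. The at most $k$ selected triples miss an element. In that coordinate the error is at least $0.4$, a contradiction.

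So without an exact cover the Frobenius error is at least $\xi\sqrt R$. Take $R$ to be a sufficiently large fixed power of $N+k$. ∎

## Conclusions

Good basis columns can be found whenever they exist, with no assumption on their conditioning. In worst-column error the loss is $\sqrt r$ up to logarithmic factors, and this is optimal for norms given by an oracle. For bounded matrices under uniform sampling, the same method selects a basis and completes the matrix, with an additional additive error.

Two questions remain. For the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms our hardness factor is smaller than any power of $r$, so a better exponent may be possible there. Also, the algorithm solves polynomially many convex programs, and we do not know whether its guarantee can be reached in nearly linear time.
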